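# The Tail of the Link Determines Optimal Confidence Intervals in High-Dimensional Binary GLMs With Strong Signals and Unknown Design

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article studies the minimax expected length of a confidence interval (CI) for one coefficient of a $k$-sparse binary generalized linear model (GLM) in dimension $p$. The regression vector has norm of order $R\ge1$, and $R$ may grow with the sample size $n$. The design distribution is unknown; its two-dimensional marginal densities are bounded below near the origin and have a Gaussian envelope. We assume $n\le p$, $3\le k\le p^\gamma$ with $\gamma<1/2$, and $Rk\log p\le c_0n$.

For bounded $R$, Cai, Guo, and Ma (2021) found a single rate for all their links. We show that for growing $R$ the rate depends on the tail of the link. Let $\Lambda=k\log p\sqrt{R/n}$. For a bounded coefficient, the optimal length is of order $\sqrt{R/n}\,(1+\Lambda)$ under the logistic and probit links. Under the Student's $t_\nu$ link, $\nu\ge1$, it is smaller by the factor $\min\{\sqrt R,(1+\Lambda)^{1/(\nu+2)}\}$. For a coefficient of unrestricted size, the three links have three different rates. The bounds match up to constants, except for a factor $\sqrt{\log (eR)}$ for large coefficients when $\nu=1$. The upper bounds come from a bias correction that weights a window of observations by the reciprocal slope of the link. For Student links, an example shows that the Fisher-efficient weights can lose a polynomial factor.

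**KEYWORDS:** Adaptivity; Confidence interval; Link functions; Minimax lower bound; Signal strength; Weighting

## 1. Introduction

When the covariates predict a binary outcome well, most case probabilities are close to zero or one. The Fisher information then comes mainly from a thin layer of observations near the decision boundary. The theory of debiased inference usually excludes this situation, by bounding either the case probabilities or the norm of the regression vector. This article determines what happens when the norm grows and the design distribution is unknown.

### 1.1. Problem Formulation

We observe $3n$ independent pairs from the model
$$y_i\mid X_i\sim\mathrm{Bernoulli}(f(X_i^\top\beta)),\qquad X_i\sim P_X .$$
The link $f$ is a known distribution function with $f(-t)=1-f(t)$. It is always one of the following.

*Example 1. Probit link.* $f=\Phi$.

*Example 2. Logistic link.* $f(t)=e^t/(1+e^t)$.

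*Example 3. Polynomial tails of order $\nu\ge1$.* The link is twice continuously differentiable, with $f'(t)\asymp(1+|t|)^{-\nu-1}$ and $|f''(t)|\lesssim(1+|t|)^{-\nu-2}$. This includes the Student's $t_\nu$ distribution function, and in particular the Cauchy link at $\nu=1$.

The design is known only to satisfy the following condition.

**(A).** For every orthonormal pair $u,v\in\mathbb R^p$, the vector $(u^\top X,v^\top X)$ has a density $g_{u,v}$ with
$$M^{-1}\mathbf 1\{\|z\|_2\le1\}\le g_{u,v}(z)\le Me^{-\|z\|_2^2/M}.$$

Here $M\ge M_0$ is fixed, and $M_0$ is an absolute constant. Such designs are sub-Gaussian. For suitable $M$ they include well-conditioned centered Gaussians and their mixtures. They exclude an intercept and discrete covariates. Some density condition is needed to guarantee observations near the boundary: a Rademacher design with $\beta=Re_1$ has none.

For $R\ge1$ and $1\le B\le2R$, define
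$$\Theta(k,R,B)=\{(\beta,P_X):\ \|\beta\|_0\le k,\ R\le\|\beta\|_2\le2R,\ |\beta_j|\le B,\ P_X\text{ satisfies (A)}\}.$$
The choice $B=2R$ leaves $\beta_j$ unrestricted. Fix $0<\alpha<1/2$. For $k_1\le k$, let
$$L^*(k_1,k)=\inf_{\mathrm{CI}}\ \sup_{\Theta(k_1,R,B)}\mathbb E\,L(\mathrm{CI}),$$
where $L$ denotes length and the infimum is over intervals covering $\beta_j$ with probability at least $1-\alpha$ throughout $\Theta(k,R,B)$. The minimax length is $L^*(k,k)$.

All results assume the following regime.

**(S).** $n\le p$, $3\le k\le p^\gamma$ for a fixed $\gamma<1/2$, $Rk\log p\le c_0n$, and $p\ge p_0$.

The small constant $c_0$ and the large constant $p_0$ depend only on $(f,M,\gamma,\alpha)$.

### 1.2. Main Results and Contributions

Put
$$N=\frac nR,\qquad \varepsilon=\frac{k\log p}{N},\qquad \Lambda=\frac{k\log p}{\sqrt N}.$$
Of order $N$ observations have $|X_i^\top\beta|\le1$. Table 1 defines a window width $h$ and a basic rate $\rho$.

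**Table 1.** Window widths and basic rates.

| Link | $h$ | $\rho$ |
|---|---|---|
| Probit | $1$ | $(1+\Lambda)/\sqrt N$ |
| Logistic | $\min\{R,\log(e+\Lambda)\}$ | $(1+\Lambda)/\sqrt N$ |
| Polynomial tails | $\min\{R,(1+\Lambda)^{2/(\nu+2)}\}$ | $(1+\Lambda)/\sqrt{Nh}$ |

Our main result, given by Theorems 3 and 4, is that under (S)
$$L^*(k,k)\asymp\rho\,(1+B/h).\tag{1}$$
There is one exception. When $\nu=1$, our lower bound for the term $\rho B/h$ is smaller by the factor $\sqrt{\log(eR)}$, which matters only if $B>h$. Table 2 spells out the rates.

**Table 2.** Order of $L^*(k,k)/\sqrt{R/n}$ when $\Lambda\ge1$ and $h<R$.

| Link | Bounded coefficient ($B=1$) | Unrestricted coefficient ($B=2R$) |
|---|---|---|
| Probit | $\Lambda$ | $R\Lambda$ |
| Logistic | $\Lambda$ | $R\Lambda/\log(e+\Lambda)$ |
| Polynomial tails | $\Lambda^{(\nu+1)/(\nu+2)}$ | $R\Lambda^{(\nu-1)/(\nu+2)}$, for $\nu>1$ |

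Cai, Guo, and Ma (2021), henceforth CGM, treat bounded $\|\beta\|_2$. They obtain the rate $n^{-1/2}+k\log p/n$ up to a factor $\sqrt{\log n}$. At $R=1$, formula (1) gives that rate without the extra factor, for our smaller class of designs. For growing $R$, it shows how far three of their conclusions extend.

First, *the rate is no longer common to all links.* Take $B=1$, $p=n^2$, $R=n^{1/4}$, and $k\log p$ a small constant times $n^{3/4}$. Under the logistic or probit link, the minimax length does not tend to zero. Under the Cauchy link, it is of order $n^{-1/8}$.

Second, *balanced outcomes do not preserve the ultra-sparse threshold.* CGM emphasize that their conditions bound $P(y=1)$ rather than each case probability. Every distribution in our lower bounds has $P(y=1)=1/2$. Yet for $B=1$, the parametric length $\sqrt{R/n}$ is attainable only when $k\log p\lesssim\sqrt{n/R}$.

Third, *the efficient weights need not be rate-optimal.* CGM correct the bias with the link-specific weight $f'/\{f(1-f)\}$. For polynomial tails and $\Lambda\to\infty$, Proposition 1 gives an example where this weight loses a factor $\sqrt h$.

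These effects have a common source. Observations far from the boundary carry little information about $\beta$, but including them makes the covariates easier to balance. Using $h$ times as many observations reduces the remaining bias by $\sqrt h$, at a cost in variance. With polynomial tails, the relative curvature $|f''|/f'$ decays, and the gain is real. With logistic or probit tails it does not decay, and an unknown design can then use conditional variances to imitate a change in $\beta_j$.

### 1.3. Related Work

Bias correction in sparse regression goes back to Zhang and Zhang (2014), van de Geer et al. (2014), and Javanmard and Montanari (2014). We use the framework of Cai and Guo (2017) for optimal and adaptive CIs. The closest work is CGM. The weight $1/f'$ was used for logistic regression, without a window, by Ma, Cai, and Li (2020) and Guo et al. (2020). Optimizing directly over bounded balancing weights follows Athey, Imbens, and Wager (2018). The new parts of our method are the window, its link-dependent width, and a rescaling step that makes a wide window usable.

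Estimation with growing signal strength has been studied by Hsu and Mazumdar (2024), Kuchelmeister and van de Geer (2024), Chardon, Lerasle, and Mourtada (2024), and, under sparsity, Matsumoto and Mazumdar (2025). For logistic regression with standard Gaussian design and $n\gtrsim Rp$, Chen and Mazumdar (2026) show that the norm has minimax rate $\sqrt{R^3/n}$. In their setting, a term of order $R^2p/n$ can be removed entirely. Table 2 shows that, for a large coefficient under an unknown design, its sparse counterpart $R^2k\log p/n$ can be reduced only by a logarithmic factor. Eftekhari, Banerjee, and Ritov (2019) and Chen, Liu, and Mukherjee (2024) study coordinatewise inference using Gaussian or related structure in the design. We know of no earlier minimax CI rate for sparse GLMs whose exponent depends on the tail of the link.

Condition (A) is modeled on conditions in Diakonikolas et al. (2020). Our lower bounds use the sparse mixture method (Ingster, Tsybakov, and Verzelen 2010), the joint perturbation of design and coefficients (Cai and Guo 2017), and a Gaussian correlation bound (Lancaster 1957; see also Lemma 2 of CGM). The rescaling of probit coefficients by an omitted Gaussian variable is classical; see Cramer (2005). We add perturbations that are localized in the index, and a cancellation through conditional variances.

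### 1.4. Organization and Notation

Section 2 constructs the CI, Section 3 states its properties and the lower bounds, and Section 4 discusses limitations. The proofs are in the Appendix.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(f,M,\gamma,\alpha)$. An $o(1)$ term vanishes as $p\to\infty$, uniformly under (S). Note that (S) implies $R\le p$, $\varepsilon\le c_0$, and $N\ge\log p/c_0$. We write
$$\iota(t)=\frac{f'(t)^2}{f(t)\{1-f(t)\}},\qquad F(t,\tau)=\mathbb Ef(t+\tau\xi),\quad \xi\sim N(0,1).$$

## 2. Statistical Inference and the Window Method

Split the data into samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n$. The procedure uses $k$, $R$, and $M$, but not $B$.

### 2.1. Initial Estimation and Rescaling

Let $\mathcal N$ be the set of $k$-sparse vectors in $n^{-2}\mathbb Z^p$ with norm in $[R/2,3R]$. Given a list $\mathcal C\subseteq\mathcal N$, define
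$$\bar\beta=\arg\min_{b\in\mathcal C}\sum_{i\in\mathcal D_1}\{y_i-f(X_i^\top b)\}^2 .$$
One may always take $\mathcal C=\mathcal N$. Unless $\nu=1$, the following *short list* also works, and it requires only polynomially many convex programs.

Let $\hat g=n^{-1}\sum_{\mathcal D_1}(2y_i-1)X_i$. For each feasible pair $\ell,t\in n^{-1}\mathbb Z\cap[-n,n]$, minimize
$$\mathcal L(b)=\frac1n\sum_{i\in\mathcal D_1}\Big\{\int_0^{X_i^\top b}f(u)\,du-y_iX_i^\top b\Big\}\quad\text{subject to}\quad\|b\|_1\le\ell,\ \ |\hat g^\top b-t|\le\frac1n.\tag{2}$$
Keep the $k$ entries of largest magnitude, round them to $n^{-2}\mathbb Z$, and retain the result if it lies in $\mathcal N$. Add one fixed element of $\mathcal N$ so that the list is nonempty.

An error in the scale of $\bar\beta$ is magnified by $h$ at the edge of the window, so we refit the scale there. Let $\hat a$ be the root in $[-1/2,1/2]$ of
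$$\Psi(x)=\frac1n\sum_{i\in\mathcal D_2}\mathbf 1\{h/8\le X_i^\top\bar\beta\le h/4\}\,\{f((1+x)X_i^\top\bar\beta)-y_i\}.$$
Set $\hat a=0$ if there is no unique root, or if the link is the probit. Define $\hat\beta=(1+\hat a)\bar\beta$.

### 2.2. A Window Method for Bias Correction

Let $\hat T_i=X_i^\top\hat\beta$, and let $\Pi$ be the projection onto the orthogonal complement of $\hat\beta$. Put
$$\mathcal W=\{i\in\mathcal D_3:|\hat T_i|\le h/4\},\quad m=|\mathcal W|,\quad A=1+|\hat\beta_j|/h,\quad\lambda=C_2A\sqrt{\log p/m}.$$
Choose $(z_i)_{i\in\mathcal W}$ to minimize $\sum z_i^2/\iota(\hat T_i)$ subject to
$$\max_i|z_i|\le C_1A,\qquad\Big|\frac1m\sum_{\mathcal W}z_i\hat T_i-\hat\beta_j\Big|\le h\lambda,\qquad\Big\|\Pi\Big(\frac1m\sum_{\mathcal W}z_iX_i-e_j\Big)\Big\|_\infty\le\lambda.\tag{3}$$
The corrected estimator is
$$\tilde\beta_j=\hat\beta_j+\frac1m\sum_{i\in\mathcal W}z_i\,\frac{y_i-f(\hat T_i)}{f'(\hat T_i)}.\tag{4}$$
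If $m=0$ or (3) is infeasible, set $\tilde\beta_j=\hat\beta_j$.

### 2.3. CIs and Statistical Tests

The proposed interval is
$$\mathrm{CI}^*=[\tilde\beta_j-C_3A\rho,\ \tilde\beta_j+C_3A\rho].$$
The constants $C_1,C_2,C_3$ are chosen sufficiently large, in that order. We reject $H_0:\beta_j=0$ when $0\notin\mathrm{CI}^*$.

## 3. Theoretical Properties

### 3.1. Coverage and Inference Properties

The correction requires the following accuracy, for a fixed constant $K$:
$$\beta=(1+a)\hat\beta+\Delta,\qquad\Delta\perp\hat\beta,\qquad\|\Delta\|_0\le2k,\qquad h|a|+\|\Delta\|_2\le K\sqrt\varepsilon.\tag{5}$$
We take $c_0$ small enough that $K\sqrt\varepsilon\le1/4$.

**Theorem 1.** Assume (S) and $(\beta,P_X)\in\Theta(k,R,2R)$. For any fixed $\hat\beta$ satisfying (5), there is an event $\mathcal G$ of probability $1-o(1)$ such that
$$\mathbb E\big[|\tilde\beta_j-\beta_j|\mathbf 1_{\mathcal G}\big]\le CA\rho.$$

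**Theorem 2.** Assume (S) and $(\beta,P_X)\in\Theta(k,R,2R)$. Let $\mathcal C$ be $\mathcal N$ or, unless $\nu=1$, the short list. For some constant $K$, the estimator $\hat\beta$ satisfies (5) with probability $1-o(1)$. Moreover, $\mathbb E|\hat\beta_j|\lesssim1+|\beta_j|$.

Condition on $\mathcal D_1$ and $\mathcal D_2$, and apply Markov's inequality. For large $C_3$, the two theorems show that $\mathrm{CI}^*$ misses $\beta_j$ with probability at most $\alpha/2+o(1)$. They also give $\mathbb EA\lesssim1+|\beta_j|/h$. This proves the next result.

**Theorem 3.** Under (S), at every point of $\Theta(k,R,2R)$,
$$P(\beta_j\in\mathrm{CI}^*)\ge1-\alpha,\qquad\mathbb E\,L(\mathrm{CI}^*)\lesssim\rho\,(1+|\beta_j|/h).$$

### 3.2. Optimal Expected Lengths and the Efficient Weights

Let $\Gamma=\sqrt{\log(eR)}$ for polynomial tails with $\nu=1$, and let $\Gamma=1$ for all other links.

**Theorem 4.** Under (S), for every $1\le B\le2R$,
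$$L^*(k,k)\gtrsim\rho\Big(1+\frac B{\Gamma h}\Big).$$

**Corollary 1.** Assume (S), and consider $H_0:\beta_j=0$ within $\Theta(k,R,2R)$. The test of Section 2.3 has level $\alpha$, and power at least $1-\alpha$ whenever $|\beta_j|\ge C\rho$. Every level-$\alpha$ test has power at most $1/2$ at some point with $|\beta_j|\ge c\rho$.

The lower bounds use the following designs. Take $j=1$ and write $X=(Z,W^0,W^1)$. The vector $Z$ is uniform on the disk of radius 2 in $\mathbb R^2$, and each block $W^l$ has dimension at least $\lfloor(p-2)/2\rfloor$. Given a function $s(Z)\in[1/2,2]$, put $s_0=1$ and $s_1=s$. Under the *base design* $P^s$, the blocks are independent given $Z$, with $W^l\sim N(0,s_l(Z)^2I)$.

Now fix a block $l$, a function $\mu(Z)\in[-1,1]$, a vector $b\in\mathbb R^2$, and $r\ge0$. For a unit vector $v$ in block $l$, let $P_v$ be the law of $(X,y)$ in the following GLM:

- The design is $P^s$ with $\mu(Z)v$ added to $W^l$.
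- The regression vector is $b$ on $Z$, $rv$ on block $l$, and zero elsewhere.

To draw $v$ at random, form $k-2$ disjoint groups of $\lfloor(p-2)/(2k-4)\rfloor$ coordinates in block $l$. Pick one coordinate uniformly from each group, and give it the value $(k-2)^{-1/2}$.

The first lemma says that both the shift $\mu(Z)v$ and the location of $v$ can be hidden.

**Lemma 1.** All these designs satisfy (A) with $M=M_0$. Let $Q$ be the law with design $P^s$ and
$$Q(y=1\mid X)=F\big(Z^\top b+r\mu(Z),\ rs_l(Z)\big).$$
There is $c_1>0$ such that, if (S) holds, $\|b\|_2\ge R$, and $R\,\mathbb E\mu^2+r^2\le c_1\varepsilon$, then
$$\mathrm{TV}\big(\mathbb E_vP_v^{\otimes3n},Q^{\otimes3n}\big)=o(1).$$

The second lemma says that, for light tails, a bounded change of variance cancels a shift of order $r^2$ anywhere away from the boundary.

**Lemma 2.** For the logistic and probit links there are $c_2,r_0\in(0,1/2)$ with the following property. If $0<r\le r_0$, $|t|>1$, and $|d|\le c_2r^2$, then $F(t+d,rs)=F(t,r)$ for a unique $s\in[1/2,2]$.

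We next examine the weight $w=f'/\{f(1-f)\}$. Given an initial value $\hat\beta$ and $n$ observations, let $\hat H=n^{-1}\sum\iota(\hat T_i)X_iX_i^\top$. The estimator of CGM is
$$\check\beta_j=\hat\beta_j+\frac1n\sum_iw(\hat T_i)\,\hat u^\top X_i\{y_i-f(\hat T_i)\},$$
where $\hat u$ minimizes $u^\top\hat Hu$ subject to $\|\hat Hu-e_j\|_\infty\le\lambda_n$ and $\max_i|X_i^\top u|\le\tau_n$. Their tuning is stated for bounded $R$. We rescale it to the effective sample size $N$ and the information level $1/R$.

**Proposition 1.** Let $f$ have polynomial tails, assume (S), and let $p,\Lambda\to\infty$. Suppose $C\sqrt{\log p/N}\le\lambda_n\le1/2$ and $\tau_n\ge CR$, for a large constant $C$. There are a point of $\Theta(k,R,1)$ and a fixed $\hat\beta$, satisfying (5) with $a=0$ and $K=1$, such that
$$|\check\beta_j-\beta_j|\ge c\sqrt h\,\rho$$
with probability tending to one.

By Theorem 1, the estimator (4) started from the same $\hat\beta$ has error $O_P(\rho)$.

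### 3.3. Adaptivity of Optimal CIs

The lower bound persists when the true vector has at most two nonzero entries, up to a logarithmic factor for the logistic link.

**Theorem 5.** Assume (S), $2\le k_1\le k$, and $1\le B\le 2R$. For the probit link and for polynomial tails,
$$L^*(k_1,k)\gtrsim\rho\Big(1+\frac{B}{\Gamma h}\Big).$$
For the logistic link, $L^*(k_1,k)\gtrsim h^{-1}\rho(1+B/h)$. Here $\rho$ and $h$ are computed from $k$.

Take $B=1$ and any of our links. By Theorems 3 and 5, a CI valid on $\Theta(k,R,1)$ can have expected length $O(\sqrt{R/n})$ throughout $\Theta(2,R,1)$ if and only if $k\log p=O(\sqrt{n/R})$.

## 4. Discussion

With a strong signal and an unknown design, Fisher information alone does not determine the best weights. The tail of $\iota$ limits the width of the window, and the tail of $|f''|/f'$ limits the benefit of widening it.

Several questions remain. The factor $\Gamma$ for large coefficients under the Cauchy link is not resolved. At the boundary $\varepsilon\asymp1$ of (S), the logistic and probit lengths are bounded away from zero, but lengths under polynomial tails can still vanish. We do not determine the rates beyond that boundary. Our least favorable designs are not Gaussian, and we do not claim that (1) is the rate over Gaussian designs alone. Finally, the results concern rates: the constants in $\mathrm{CI}^*$ depend on $M$, and we have not studied their numerical calibration.

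## Appendix: Proofs

### A.1. Preliminary Facts

Put $q(t)=(1+|t|)^{-1}$ for polynomial tails, and $q(t)=1$ otherwise.

For the logistic link and for polynomial tails, $|f''|\le Cqf'$. Hence $\log f'$ is Lipschitz. Integration and Taylor's theorem give
$$\varphi(t+u)\le e^{C|u|}\varphi(t)\quad\text{for }\varphi\in\{f',\,f,\,1-f\},\tag{6}$$
$$|f(t+u)-f(t)-uf'(t)|\le Cq(t)f'(t)u^2e^{C|u|}.\tag{7}$$
For these links, $\iota(t)\asymp e^{-|t|}$ and $\iota(t)\asymp(1+|t|)^{-\nu-2}$, respectively. For the probit, (7) holds when $|t|\le1$, and $\iota(t)\lesssim e^{-t^2/4}$.

All our links satisfy $f'(t')\le Cf'(t)$ for $|t'|\ge|t|$, and
$$\frac{\{f(t+u)-f(t)\}^2}{f(t)\{1-f(t)\}}\le\frac{Cu^2e^{Cu^2}}{1+t^2}.\tag{8}$$
For the probit, (8) follows from $f'(t+u)^2\le e^{-7t^2/8+7u^2}$ and $f(t)\{1-f(t)\}\ge ce^{-5t^2/8}$. For the other links, it follows from (6). Monotonicity of $f$ gives
$$F(t,\tau)\{1-F(t,\tau)\}\ge f(t)\{1-f(t)\}/4.\tag{9}$$

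Integrating the bounds in (A) gives two facts about the design.

**(D1).** For $b\ne0$, a unit vector $u$, a function $\varphi\ge0$, and $\ell\ge1$,
$$\mathbb E[\varphi(X^\top b)|u^\top X|^\ell]\le(C\ell)^{\ell/2}\|b\|_2^{-1}\textstyle\int\varphi.$$

**(D2).** Let $R/2\le\|b\|_2\le3R$, and let $v\perp b$ be a unit vector. On $|t|\le R/4$, the density of $X^\top b$ is of order $1/R$. Given $X^\top b=t$ in this range, the density of $v^\top X$ is at most $Ce^{-x^2/M}$ everywhere and at least $c$ on $[-1/2,1/2]$.

### A.2. Proof of Theorem 1

By (5), $R/2\le\|\hat\beta\|_2\le3R$. Since $h\le R$, (D2) applies throughout the window. In particular, $m\ge cNh$ with probability $1-o(1)$. Condition on such a set $\mathcal W$. Its observations are iid from the law given $|\hat T|\le h/4$, and expectations below refer to that law.

*Feasibility.* Let $\hat\theta=\hat\beta/\|\hat\beta\|_2$ and $U=(\hat T/h)\hat\theta+\Pi X$. For a unit vector $v\perp\hat\theta$, the pair $(\hat T/h,v^\top X)$ has density at least $c$ on $[-1/4,1/4]\times[-1/2,1/2]$. Thus $\mathbb E|u^\top U|\ge c\|u\|_2$ for every $u$.

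The compact convex set $\{\mathbb E[\zeta(U)U]:|\zeta|\le1\}$ has support function $u\mapsto\mathbb E|u^\top U|$. It therefore contains the centered ball of radius $c$. The vector $(\hat\beta_j/h)\hat\theta+\Pi e_j$ has norm at most $A$, so some function $\zeta$ with $|\zeta|\le C_1A$ satisfies
$$\mathbb E[\zeta(U)\hat T]=\hat\beta_j,\qquad\mathbb E[\zeta(U)\Pi X]=\Pi e_j.$$
By (D2), $\zeta\hat T/h$ and each coordinate of $\zeta\Pi X$ have sub-Gaussian norm at most $CA$. A union bound shows that $z_i=\zeta(U_i)$ satisfies (3) with probability at least $1-C/p$. Let $\mathcal G$ be the event that $m\ge cNh$ and (3) is feasible.

*Decomposition.* Put $d_i=X_i^\top(\beta-\hat\beta)=a\hat T_i+X_i^\top\Delta$. By (5) and (D2),
$$\mathbb E[e^{C|d_i|}\mid\hat T_i]\lesssim1,\qquad\mathbb E[d_i^2e^{C|d_i|}\mid\hat T_i]\lesssim\varepsilon.\tag{10}$$
On $\mathcal G$, we have $\tilde\beta_j-\beta_j=S_1+S_2+S_3$, where
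$$S_1=\frac1m\sum z_i\frac{y_i-f(\hat T_i+d_i)}{f'(\hat T_i)},\qquad S_2=\frac1m\sum z_id_i-(a\hat\beta_j+\Delta_j),$$
$$S_3=\frac1m\sum z_i\frac{f(\hat T_i+d_i)-f(\hat T_i)-d_if'(\hat T_i)}{f'(\hat T_i)}.$$

*Stochastic error.* The $z_i$ and $\mathcal G$ do not depend on the responses in $\mathcal D_3$. By (6) and (10),
$$\mathbb E[S_1^2\mathbf 1_{\mathcal G}]\lesssim\frac{A^2}{Nh}\sup_{|t|\le h/4}\frac1{\iota(t)}.$$
For the probit, this bound holds because $f'\ge c$ on the window. The supremum is of order $1$, $e^{h/4}$, and $h^{\nu+2}$ for the three types of link. Each is $O((1+\Lambda)^2)$, so the right side is $O(A^2\rho^2)$.

*Remaining bias.* Since $\Pi\Delta=\Delta$, constraints (3) give
$$|S_2|\le\lambda(h|a|+\sqrt{2k}\|\Delta\|_2)\lesssim A\varepsilon/\sqrt h\le A\rho.$$

*Approximation error.* By (7) and (10), $\mathbb E[|S_3|\mathbf 1_{\mathcal G}]\lesssim A\varepsilon\,\mathbb Eq(\hat T)$. For polynomial tails, $\mathbb Eq(\hat T)\lesssim h^{-1}\log(1+h)\lesssim h^{-1/2}$. For the other links it equals one. In each case the bound is $O(A\rho)$. ∎

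### A.3. Proof of Theorem 2

*Step 1: With probability at least $1-C/p$, the list contains a vector $b^*$ within $C\sqrt\varepsilon$ of $\beta$.* For $\mathcal C=\mathcal N$, round $\beta$.

For the short list, let $g=\mathbb E(2y-1)X$. Condition (A) and the symmetry of $f$ give $\|g\|_2\le C$ and $g^\top\beta\ge c\|\beta\|_2$. Because $\nu=1$ is excluded, $f(1-f)$ is integrable. Hence (D1) bounds the $\ell$th absolute moment of each coordinate of $X\{y-f(X^\top\beta)\}$ by $(C\ell)^{\ell/2}/R$, for $\ell\ge2$. Sub-Gaussian and Bernstein bounds give, with probability at least $1-C/p$,
$$\|\hat g-g\|_\infty\lesssim\sqrt{\log p/n},\qquad\|\nabla\mathcal L(\beta)\|_\infty\lesssim\sqrt{\log p/(nR)}.$$

Choose a grid point with $0\le\ell-\|\beta\|_1\le1/n$ and $|t-\hat g^\top\beta|\le1/n$. Then $\beta$ is feasible in (2). Suppose the solution is farther than $\delta=K_1\sqrt\varepsilon\le1$ from $\beta$, where $K_1\ge1$. By convexity, some feasible $\beta+e$ has $\|e\|_2=\delta$ and $\mathcal L(\beta+e)\le\mathcal L(\beta)$. The constraints imply
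$$\|e\|_1\le3\sqrt k\,\delta,\qquad|g^\top e|\le C\sqrt\varepsilon\,\delta.$$
For small $c_0$, the second inequality forces the component of $e$ orthogonal to $\beta$ to have norm at least $c\delta$.

Consider the observations with $|X_i^\top\beta|\le1/4$. With probability at least $1-e^{-cN}$, there are at least $cN$ of them. By (D2), the conditional mean of $\min\{|X^\top e|/\delta,1\}$ on this slab is at least a constant $c'>0$. By symmetrization and contraction, its empirical version has expected uniform deviation at most $C\sqrt{k\log p/N}=C\sqrt\varepsilon$ over $\|e\|_1\le3\sqrt k\delta$. By the bounded differences inequality, this deviation is at most $c'/2$ with probability at least $1-e^{-cN}\ge1-1/p$.

On the slab, the Taylor remainder of each summand of $\mathcal L$ is at least $c\min\{(X_i^\top e)^2,\delta^2\}$. Elsewhere it is nonnegative. The Cauchy–Schwarz inequality now gives
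$$\mathcal L(\beta+e)-\mathcal L(\beta)\ge c\delta^2/R-C\sqrt\varepsilon\,\delta/R.$$
This is positive for large $K_1$, a contradiction. Hard thresholding at most doubles the error, and rounding adds at most $1/n$. The resulting vector lies in $\mathcal N$.

*Step 2: Accuracy of $\bar\beta$.* Let $D(b)=\mathbb E\{f(X^\top b)-f(X^\top\beta)\}^2$. Applying (D1) with $\varphi=(f')^2$ along the segment from $\beta$ to $b^*$ gives $D(b^*)\lesssim\varepsilon/R$.

The excess squared loss of $b$ over $\beta$ is bounded by one. Its mean is $D(b)$, and its second moment is at most $4D(b)$. Also, $\log|\mathcal N|\lesssim k\log p$. By Bernstein's inequality, with probability at least $1-1/p$, its empirical mean is within $D(b)/2+C\varepsilon/R$ of $D(b)$ for every $b\in\mathcal N$. Therefore $D(\bar\beta)\lesssim\varepsilon/R$.

Write $\beta=(1+\bar a)\bar\beta+\Delta$ with $\Delta\perp\bar\beta$, so that $\|\Delta\|_0\le2k$. For $|t|\le1/4$, we have $|f(t+u)-f(t)|\ge c\min\{|u|,1\}$. Hence (D2) gives
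$$D(\bar\beta)\gtrsim\frac1R\int_{-1/4}^{1/4}\int_{-1/2}^{1/2}\min\{(\bar at+\|\Delta\|_2x)^2,1\}\,dx\,dt\gtrsim\frac{\min\{\bar a^2+\|\Delta\|_2^2,1\}}R.$$
Thus $|\bar a|+\|\Delta\|_2\lesssim\sqrt\varepsilon$ with probability at least $1-C/p$. This proves (5) for the probit.

On this event, $|\bar\beta_j|\le2|\beta_j|+1$. We always have $|\hat\beta_j|\le\frac32|\bar\beta_j|\le5R$. Since $R\le p$, the bound on $\mathbb E|\hat\beta_j|$ follows.

*Step 3: Rescaling for the other links.* Condition on $\mathcal D_1$ and the preceding event. Put
$$S=\{h/8\le X^\top\bar\beta\le h/4\},\qquad t=(1+\bar a)X^\top\bar\beta,\qquad J=\mathbb E[f'(t)\mathbf 1_S].$$
On $S$ we have $0\le t\le h$, so $J\gtrsim hf'(h)/R$. Let $x_\pm=\bar a\pm K_2\sqrt\varepsilon/h$. We take $K_2$ large, and then $c_0$ small enough that $|\bar a|$ and $K_2\sqrt\varepsilon$ are at most $1/4$.

By (6), on $S$,
$$\pm\{f((1+x_\pm)X^\top\bar\beta)-f(t)\}\ge cK_2\sqrt\varepsilon f'(t).$$
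By (6) and (D2), $|\mathbb E[y\mid t]-f(t)|\le C\sqrt\varepsilon f'(t)$ on $S$. For large $K_2$, it follows that $\pm\mathbb E\Psi(x_\pm)\ge\sqrt\varepsilon J$.

The same facts bound the conditional second moment of a summand of $\Psi(x_\pm)$ by $C\{1-f(t)\}\le Chf'(t)$. Thus $\mathrm{var}\,\Psi(x_\pm)\lesssim hJ/n$. By Chebyshev's inequality, $\Psi(x_-)<0<\Psi(x_+)$ except with probability at most
$$\frac{Ch}{n\varepsilon J}\lesssim\frac1{f'(h)\,k\log p}.$$
This is $o(1)$. Indeed, $\Lambda^2\le k\log p$, while $1/f'(h)$ is $O(1+\Lambda)$ for the logistic link and $O((1+\Lambda)^{2(\nu+1)/(\nu+2)})$ for polynomial tails.

Since $\Psi$ is increasing, $|\hat a-\bar a|\le K_2\sqrt\varepsilon/h$ on this event. Then (5) holds with $1+a=(1+\bar a)/(1+\hat a)$. ∎

### A.4. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Any plane in $\mathbb R^p$ lies in the sum of the $Z$-plane and one plane from each block. The corresponding six-dimensional marginal density is at least $c$ on the ball of radius 2, and at most $Ce^{-c\|x\|_2^2}$ everywhere, with absolute constants. Integrating out four coordinates proves (A).

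Put $t=Z^\top b+r\mu$, $\tau=rs_l$, $\eta=\mu/s_l$, and $G_v=v^\top W^l/s_l$. Under $Q$, the vector $W^l/s_l$ is standard Gaussian and independent of $(Z,y)$. With $f_1=f$ and $f_0=1-f$,
$$\mathcal R_v:=\frac{dP_v}{dQ}=e^{\eta G_v-\eta^2/2}\,\frac{f_y(t+\tau(G_v-\eta))}{\mathbb E_\xi f_y(t+\tau\xi)}.$$
Gaussian changes of variable give $\mathbb E_Q[\mathcal R_v\mid Z,y]=1$ and
$$\mathbb E_Q[\mathcal R_v^2\mid Z]=e^{\eta^2}\left[1+\frac{\mathbb E_\xi\{f(t+\tau(\xi+\eta))-F(t,\tau)\}^2}{F(t,\tau)\{1-F(t,\tau)\}}\right].$$
Here $|\eta|\le2$, and $\tau\le2r$ is small. By (8), (9), and Jensen's inequality, the fraction is at most $Cr^2/(1+t^2)$. The density of $Z^\top b$ is at most $C/R$, and $|t-Z^\top b|\le1$. Consequently,
$$\chi:=\mathbb E_Q\mathcal R_v^2-1\le C(\mathbb E\mu^2+r^2/R)\le Cc_1k\log p/n.$$

For standard Gaussian variables $G,G'$ that are jointly Gaussian with correlation $\varrho\ge0$, the Hermite expansion gives $\mathrm{cov}(\varphi(G),\varphi(G'))\le\varrho\,\mathrm{var}\,\varphi(G)$ for every square-integrable $\varphi$. Applying this given $(Z,y)$ yields $\mathbb E_Q\mathcal R_v\mathcal R_{v'}\le1+\chi\,v^\top v'$.

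Let $k'=k-2$. For independent draws, $k'v^\top v'$ is binomial with $k'$ trials and success probability at most $3k/p$. Therefore
$$1+\chi^2\big(\mathbb E_vP_v^{\otimes3n},Q^{\otimes3n}\big)\le\mathbb Ee^{3n\chi v^\top v'}\le\exp\Big(\frac{3k^2}pe^{3n\chi/k'}\Big)\le\exp\big(3p^{2\gamma-1+Cc_1}\big).$$
The right side tends to one if $c_1$ is small. ∎

*Proof of Lemma 2.* By symmetry, take $t>1$. Write $F_t,F_{tt}$ for derivatives in the first argument. The density $F_t(\cdot,\tau)$ is a convolution of log-concave densities, so $-F_{tt}/F_t$ is nondecreasing in that argument. At $(1/2,0)$ this ratio is positive, and it is continuous in $\tau$. We can therefore choose $c_2,r_0$ so that $-F_{tt}\ge4c_2F_t$ on $[1/2,\infty)\times[0,2r_0]$.

On this set, the heat equation gives $\partial F/\partial(\tau^2)=F_{tt}/2\le-2c_2F_t<0$. Thus $u\mapsto F(t+2c_2u,\sqrt{r^2+u})$ is nonincreasing for $|u|\le r^2/2$. If $|d|\le c_2r^2$, then
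$$F\big(t+d,r\sqrt{3/2}\big)\le F(t,r)\le F\big(t+d,r/\sqrt2\big).$$
Continuity and strict monotonicity in $\tau$ give a unique solution, which is continuous in $(t,d)$. ∎

### A.5. Proofs of Theorems 4 and 5 and Corollary 1

Suppose two priors on $\Theta(k,R,B)$ each fix $\beta_1$, at values a distance $\delta$ apart. Suppose also that their mixtures are within $(1-2\alpha)/2$ in total variation. Under the first mixture, a valid CI contains both values with probability at least $(1-2\alpha)/2$. Its expected length is then at least $(1-2\alpha)\delta/2$.

We compare vectors $b,b'\in\mathbb R^2$ with $\|b\|_2=3R/2$. Write $T=Z^\top b$ and $d=Z^\top(b'-b)$. For small $x>0$, we use two directions.

- *Tangential:* $b=(0,3R/2)$ and $b'=b+xe_1$. Then $d=xZ_1$, and the gap in $\beta_1$ is $x$.
- *Radial:* $b_1=B/2$ and $b'=\{1+x/(\Gamma h)\}b$. Then $d=xT/(\Gamma h)$, and the gap is $xB/(2\Gamma h)$.

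For $x,r\le1/10$, all regression vectors below satisfy the constraints of $\Theta(k,R,B)$. To prove Theorem 4, it suffices to make the hypotheses close with $x\asymp\rho$ in each direction. Below, $\kappa>0$ is a sufficiently small constant. Let $P_0$ be the GLM with coefficients $(b,0)$ and the base design with $s\equiv1$. It belongs to $\Theta(2,R,B)$.

*Step 1: The case $\Lambda\le1$.* Here $h\asymp1$ and $\rho\asymp N^{-1/2}$. Compare $P_0$ with the model having the same design and coefficients $(b',0)$. The one-observation chi-squared divergence is at most $Cx^2/R$. In the tangential direction, this follows from (8). In the radial direction, use $|f(T+d)-f(T)|\le C|d|f'(T)$ and $\int_0^{3R}t^2\iota(t)\,dt\lesssim\Gamma^2$. Taking $x=\kappa/\sqrt N$ proves the bounds in this case.

From now on $\Lambda>1$. Thus $\rho\asymp\varepsilon$ for the probit and logistic links, and $\rho\asymp\varepsilon/\sqrt h$ for polynomial tails.

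*Step 2: Information outside the window.* Let $\mathcal E=\{|T|\le3h\}$. On $\mathcal E$ we have $|d|\le3x$. For the logistic link and for polynomial tails,
$$n\,\mathbb E[(d^2+x^2)\iota(T)\mathbf 1_{\mathcal E^c}]\lesssim x^2/\rho^2.\tag{11}$$
If $h=R$, the left side vanishes because $|T|\le3R$. Otherwise, integration bounds it by $CNx^2e^{-3h}$ for the logistic link and by $CNx^2h^{-\nu-1}$ for polynomial tails. When $\nu=1$, the factor $\Gamma^{-2}$ cancels the logarithm in the radial integral. The definitions of $h$ and $\rho$ now give (11).

For these links, (6) gives $F_t(t,r)\asymp f'(t)$ when $r\le1$. In our two directions, either $|d|\le1$ or $d$ has the sign of $T$. Hence
$$|F(T+d,r)-F(T,r)|\le C|d|f'(T).\tag{12}$$

*Step 3: Cancellation by conditional means.* Take $s\equiv1$, and choose

- $r^2=\kappa\varepsilon$ and $x=r^2/\sqrt h$ for polynomial tails;
- $r^2=\kappa\varepsilon/h$ and $x=r^2$ for the logistic link.

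By (7), $|F(t,r)-f(t)|\le Cr^2q(t)f'(t)$. Also, $F_t(t+u,r)\ge cf'(t)$ for $|u|\le1$. The solution $\psi(t)$ of $F(t+\psi(t),r)=f(t)$ therefore satisfies $|\psi(t)|\le Cr^2q(t)$.

Apply Lemma 1 with the vector $b'$ and
$$\mu=r^{-1}\{\psi(T)-d\}\mathbf 1_{\mathcal E}.$$
Its conditions hold for small $\kappa$, because $|\mu|\le Cr$ and
$$R\,\mathbb E\mu^2\lesssim r^2\int_0^{3h}q(t)^2dt+\frac{x^2h}{r^2}\lesssim\kappa\varepsilon.$$
The resulting law $Q$ has the same design as $P_0$. On $\mathcal E$, its case probability is exactly $f(T)$. Off $\mathcal E$, it is $F(T+d,r)$. This differs from $f(T)$ by at most $C(|d|+x)f'(T)$, by (12) and the bound $r^2q(T)\le x$. Thus (11) gives
$$n\chi^2(Q,P_0)\lesssim x^2/\rho^2\lesssim\kappa^2.$$
For small $\kappa$ and large $p$, the mixture is within $(1-2\alpha)/2$ of $P_0^{\otimes3n}$ in total variation.

Here $x\asymp\rho$ for polynomial tails, and $x\asymp\rho/h$ for the logistic link. This proves Theorem 5 for these links, and Theorem 4 for polynomial tails.

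*Step 4: The probit link.* Take $s\equiv1$, $\mu=0$, $r^2=\kappa\varepsilon$, and the radial direction with $1+x=\sqrt{1+r^2}$. Since $F(t,r)=\Phi(t/\sqrt{1+r^2})$, Lemma 1 applied to $b'$ has $Q=P_0$. The gap is of order $B\varepsilon\asymp\rho(1+B)$. This proves Theorems 4 and 5 for the probit.

*Step 5: Cancellation by conditional variances.* For the logistic link, take $r^2=\kappa\varepsilon$ and $x=c_2r^2/3$. On $\mathcal E\cap\{|T|>1\}$, use Lemma 2 to define $s(Z)$ by
$$F(T+d,rs(Z))=F(T,r).$$
Set $s=1$ elsewhere. Apply Lemma 1 twice with this same function $s$:

- first with the vector $b$, block $0$, and $\mu=0$;
- then with the vector $b'$, block $1$, and $\mu=-r^{-1}d\,\mathbf 1\{|T|\le1\}$.

In the second application, $|\mu|\le r$ and $R\,\mathbb E\mu^2\lesssim x^2/r^2\le\kappa\varepsilon$, so the lemma applies.

The two reference laws $Q_0,Q_1$ have the same design $P^s$. Under $Q_0$, the case probability is $F(T,r)$. Under $Q_1$ it is the same on $\mathcal E$: the shift cancels $d$ when $|T|\le1$, and the variance cancels it on the rest of $\mathcal E$. Off $\mathcal E$, it is $F(T+d,r)$. By (9), (11), and (12), $n\chi^2(Q_1,Q_0)\lesssim\kappa^2$. The two mixtures are therefore close with $x\asymp\rho$. This proves Theorem 4 for the logistic link.

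The same construction works for the probit in the tangential direction, with $\mathcal E$ replaced by the whole disk. There $|d|\le2x$ everywhere, and $Q_0=Q_1$.

In every construction, $\mu$ is odd and $s$ is even in $Z$. The designs are thus centrally symmetric, and $P(y=1)=1/2$.

*Step 6: Testing.* For every link, the tangential constructions compare $\beta_1=0$ with $\beta_1=x\asymp\rho$. A level-$\alpha$ test has average power at most $\alpha+(1-2\alpha)/2=1/2$ under the alternative.

For the upper bound, with probability at least $1-\alpha/2-o(1)$, the interval $\mathrm{CI}^*$ contains $\beta_j$ and has length at most $C\rho(1+|\beta_j|)$. The length bound comes from Step 2 of A.3. Since $\rho\le N^{-1/2}+c_0$ is small, the interval then excludes zero whenever $|\beta_j|$ exceeds a large multiple of $\rho$. ∎

### A.6. Proof of Proposition 1

Use $P_v$ for any fixed $v$ in the support of the prior, with
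$$s\equiv1,\qquad b=(0,3R/2),\qquad r=\sqrt\varepsilon,\qquad\mu=\tfrac12rZ_1\mathbf 1\{|T|\le1\}.$$
Take $\hat\beta=(b,0)$. Then $\beta_1=\hat\beta_1=0$, $\hat T=T$, and (5) holds with $a=0$ and $K=1$.

By Chebyshev's inequality, $\hat H_{11}\asymp1/R$ and $|\hat H_{12}|\le\sqrt{\log p/(nR)}$ with probability $1-o(1)$. Given the $Z_i$, each $\hat H_{1l}$ with $l\ge3$ is Gaussian. Its mean is at most $r\|v\|_\infty\hat H_{11}$ in magnitude, and its variance is at most $C\hat H_{11}/n$. Hence, with probability $1-o(1)$,
$$\max_{l\ne1}|\hat H_{1l}|\le C\hat H_{11}\sqrt{\log p/N}.$$
On this event, $u^*=(1-\lambda_n)e_1/\hat H_{11}$ is feasible.

Every feasible $u$ has $e_1^\top\hat Hu\ge1-\lambda_n$. By the Cauchy–Schwarz inequality, $u^*$ is optimal, and every optimizer satisfies $X_i^\top\hat u=X_i^\top u^*$ for all $i$. Therefore
$$\check\beta_1=\frac{1-\lambda_n}{\hat H_{11}}\cdot\frac1n\sum_iw(T_i)Z_{i1}\{y_i-f(T_i)\}.$$
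Because $\mathbb E[Z_1\mid T]=0$, each summand has mean
$$\mathbb E\big[w(T)Z_1\{F(T+r\mu,r)-F(T,r)\}\big]\gtrsim r^2\,\mathbb E[Z_1^2\mathbf 1\{|T|\le1\}]\gtrsim\varepsilon/R.$$
Its variance is $O(1/R)$, since $w(t)\lesssim(1+|t|)^{-1}$. The average thus has standard deviation $O(\varepsilon/(R\Lambda))$. As $\Lambda\to\infty$, we obtain $\check\beta_1\ge c\varepsilon\asymp\sqrt h\,\rho$ with probability tending to one. ∎
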